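# When Are Single-Source Points Necessary? The Sample Size of Underdetermined Blind Identification

Claude

*Autonomous unpublished manuscript*

***Abstract*—An underdetermined mixing matrix is commonly estimated from the samples at which only one source is active, and all other samples are discarded. This paper determines how much is lost by doing so. We consider $m\to\infty$ independent, identically distributed sources, each silent with probability $\alpha$, mixed by random unit-norm columns. The amplitude law belongs to a class that contains the Laplacian, Gaussian, and uniform laws. For two sensors, we find the exact exponential order of the required sample size, with and without noise. Above this threshold, an explicit algorithm finds every column with exponentially small error. Below it, no estimator locates a positive fraction of the columns within $m^{-1-\gamma}$, for any fixed $\gamma>0$. Without noise, single-source points attain the threshold whenever $\alpha$ is close enough to one. For Laplacian amplitudes, they attain it exactly when $\alpha\ge\alpha_c$, where $0.14<\alpha_c\le0.25$, and for $\alpha\ge0.8$ any fixed level of Gaussian noise doubles the exponent. For a fixed number $n\ge3$ of noise-free sensors and Laplacian amplitudes, single-source points cease to be optimal when the mean number of active sources passes $m^{1/(n-1)}$, up to logarithmic factors.**

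***Index Terms*—Blind source separation (BSS), mixing matrix, moment generating function, sample complexity, single-source point, sparse representation.**

## I. Introduction

Underdetermined blind source separation (BSS) is often carried out in two stages: the mixing matrix is estimated first, and the sources afterwards [1], [2]. This paper concerns the first stage. We consider the noise-free and noisy models

$$\mathbf X=\mathbf{AS}\tag{1}$$

$$\mathbf X=\mathbf{AS}+\mathbf V\tag{2}$$

where $\mathbf A=[\mathbf a_1,\dots,\mathbf a_m]\in R^{n\times m}$ and $\mathbf S\in R^{m\times K}$ are unknown, $n<m$, and $\mathbf X=[\mathbf x(1),\dots,\mathbf x(K)]$ is observed.

The sparsity required for this stage has been relaxed several times. The DUET method [3] asks that the sources have essentially disjoint time-frequency supports. The TIFROM method [4] asks for small regions occupied by one source. Li, Amari, Cichocki, Ho, and Xie [1] showed that isolated *single-source points* suffice, even when they form a small part of the data. However, such points become exponentially rare as the overlap grows. So do the points with fewer than $n$ active sources, which are used in [5]. One would therefore like to know whether the overlapped samples, which are nearly all of the data, can replace them.

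With unlimited data they can, provided that the sources are independent and non-Gaussian [6] (see also [7]). Estimators based on the characteristic function are given in [8]–[11], including a two-sensor method in [9]. In the other direction, Anderson *et al.* [12] constructed exponentially close pairs of underdetermined independent component models in low dimension. That is the closest earlier lower bound known to us. These works do not determine the exponent of the sample size or compare it with the waiting time for single-source points.

The main contribution of this paper is the exact exponent for two sensors and a random mixing matrix. It has two branches. On the first branch, the principle of [1] is optimal: an estimator that uses every sample, and knows both the independence and the law of the sources, cannot improve its exponent. For Laplacian amplitudes, this remains so when each source is active 75% of the time. On the second branch, a new algorithm is optimal. It evaluates the empirical moment generating function on one complex circle. A further contribution locates the corresponding transition for more sensors.

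The lower bounds start from two known ideas, moment matching (e.g., [13]) and the duality between $\chi^2$ bounds and empirical averages [14]. The exact exponent requires two further steps. We show that almost $m$ exact real moments still hide the columns of a random matrix, and we compute how much one sample reveals beyond those moments.

Section II gives the assumptions and the algorithms. Section III presents the two-sensor threshold, and Section IV treats more sensors. Section V works out the Laplacian example. Section VI states two open problems. The longer proofs are in the Appendices.

## II. Algorithms for Estimating the Mixing Matrix

Throughout, $n$ is fixed and $m\to\infty$. The matrices $\mathbf A,\mathbf S,\mathbf V$ are independent and satisfy the following assumptions.

A1) The columns of $\mathbf A$ are independent and uniform on the unit sphere.

A2) The entries of $\mathbf S$ are independent. Each is zero with probability $\alpha\in[0,1)$ and otherwise has a fixed even density $f$. We write $\theta=1-\alpha$. The entries of $\mathbf V$ are independent $N(0,\sigma^2)$ with $\sigma\ge0$ fixed, so that $\sigma=0$ gives (1).

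A3) The density $f$ is bounded away from zero near the origin. The integral $g(u)=\int e^{uz}f(z)\,dz$ converges in a maximal strip $|\mathrm{Re}\,u|<u_0$, where $0<u_0\le\infty$, and extends meromorphically to $\mathbb C$. On every narrower strip, $g(u)=O(1/(1+|\mathrm{Im}\,u|))$.

The Laplacian, Gaussian, uniform, and logistic densities satisfy A3). Each source has moment generating function $M(u)=\alpha+\theta g(u)$.

An *estimator* maps $\mathbf X$ to a list of $m$ unit vectors. It may be randomized and may know $m,\alpha,f,\sigma$. It *locates* $\mathbf a_l$ within $\delta$ if some listed vector makes an angle at most $\delta$ with $\pm\mathbf a_l$. "With high probability" (w.h.p.) means with probability tending to one. The constants $c,C>0$ do not depend on $m$ and may change from line to line.

### A. Single-Source Points

In model (1), the ratio test of [1] can be performed exactly: output the directions shared by at least two nonzero samples. We call this the *single-source rule*. A sample with two or more active sources is almost surely parallel to no other nonzero sample. A given source is alone with probability $\theta\alpha^{m-1}$. By a union bound, the rule finds all columns exactly w.h.p. once

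$$K\ge\frac{3\log m}{\theta\alpha^{m-1}}.\tag{3}$$

If $Km\theta\alpha^{m-1}\to0$, then w.h.p. there is no single-source point.

### B. Overlapped Points

Let $n=2$, and assume that $M$ has at least one zero or pole in $\mathbb C$. Among the four examples above, this excludes only Gaussian amplitudes with $\alpha=0$.

Write $\mathbf a_l=(\cos\varphi_l,\sin\varphi_l)^T$, with $\varphi_l$ taken modulo $\pi$, and put

$$w_l=e^{2i\varphi_l},\qquad p_j=\sum_{l=1}^m w_l^j.$$

For $\tau\in\mathbb C^2$ with $\|2\,\mathrm{Re}\,\tau\|<u_0$, define

$$M_\tau(\varphi)=M(\tau_1\cos\varphi+\tau_2\sin\varphi),\qquad \lambda(\tau)=\frac1\pi\int_0^\pi\log|M_\tau(\varphi)|\,d\varphi .$$

The function $M_\tau$ is meromorphic in $\varphi$ and has period $\pi$. Let $d(\tau)$ be the distance from the real axis to its nearest zero or pole, with $d(0)=\infty$. The central quantity of this paper is

$$W=\sup_{\|2\,\mathrm{Re}\,\tau\|<u_0}\exp\{2\lambda(\tau)-\lambda(2\,\mathrm{Re}\,\tau)-2d(\tau)\}.\tag{4}$$

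The Cauchy–Schwarz and Jensen inequalities give

$$2\lambda(\tau)\le\lambda(2\,\mathrm{Re}\,\tau),\qquad \lambda(2\,\mathrm{Re}\,\tau)\ge0.\tag{5}$$

Thus $0<W\le1$. Moreover, $W\ge\alpha^2$. Indeed, if $\alpha>0$ and $\tau=(iy,0)$ with $y\to\infty$, then $\lambda(\tau)\to\log\alpha$ and $d(\tau)\to0$.

When $d(\tau)>0$, there is an expansion

$$M_\tau(\varphi)=w^\nu\exp\Big(\sum_{j\in\mathbb Z}c_jw^j\Big),\qquad w=e^{2i\varphi},$$

where $\nu$ is a winding number and the $c_j=c_j(\tau)$ decay exponentially. Let $F_{\mathbf A}(\tau)=\prod_lM(\mathbf a_l^T\tau)$, and let $\mathbf R_\psi$ denote rotation by $\psi$. Then

$$F_{\mathbf A}(\mathbf R_\psi\tau)=\Big(\prod_lw_l\Big)^{\nu}e^{-2im\nu\psi}\exp\Big(\sum_jc_jp_je^{-2ij\psi}\Big).\tag{6}$$

In model (1), this is the mean of $\exp(\mathbf x^T\mathbf R_\psi\tau)$. Noise multiplies it by a factor that does not depend on $\psi$. Hence the power sums $p_j$ can be read from Fourier coefficients in $\psi$.

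Only $J=\lceil m/2\rceil$ power sums are needed, because the coefficients of $E(z)=\prod_l(1-w_lz)=\sum_je_jz^j$ satisfy

$$e_{m-j}=e_m\overline{e_j}.\tag{7}$$

*Algorithm 1:* The parameters $\tau,\tau',j_0$ do not depend on $m$ and are chosen in Appendix I. The point $\tau$ nearly maximizes (4).

Step 1. For $\psi=\pi r/m^2$, $0\le r<m^2$, compute
$$\hat F(\psi)=\frac1K\sum_{t=1}^K\exp(\mathbf x(t)^T\mathbf R_\psi\tau).$$

Step 2. Take logarithms of $e^{2im\nu\psi}\hat F(\psi)$, choosing at each grid point the branch nearest to the preceding value. For $j_0\le j\le J$, divide the discrete Fourier coefficient of $e^{-2ij\psi}$ by $c_j$ to obtain $\hat p_j$. For $1\le j<j_0$, do the same with $\tau'$ in place of $\tau$.

Step 3. Let $\hat e_0,\dots,\hat e_J$ be the first Taylor coefficients of $\exp(-\sum_{j=1}^J\hat p_jz^j/j)$.

Step 4. Put $\hat e_m=\hat e_J/\overline{\hat e_{m-J}}$, and obtain the remaining coefficients from (7).

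Step 5. For each root $z$ of $\sum_j\hat e_jz^j$, output the direction with angle $-\frac12\arg z$.

End of Algorithm 1.

## III. Exact Sample Threshold for Two Sensors

The better of the two preceding methods has the optimal exponent.

*Theorem 1:* Let $n=2$, let $\alpha$ be fixed, and suppose that A1)–A3) hold and that $M$ has a zero or pole. Put

$$B=\max(W,\alpha)\quad\text{if }\sigma=0,\qquad B=W\quad\text{if }\sigma>0.$$

1) Suppose that $\liminf m^{-1}\log K>\log(1/B)$. Then, for some $c>0$, all columns are located within $e^{-cm}$ w.h.p. This is achieved by Algorithm 1 if $B=W$, and by the single-source rule otherwise.

2) Suppose that $\limsup m^{-1}\log K<\log(1/B)$. Then, for every estimator and every fixed $\gamma>0$, the fraction of columns located within $m^{-1-\gamma}$ tends to zero in probability.

Neighboring columns are typically at distance of order $1/m$. Thus part 2) already applies at accuracies slightly finer than their spacing.

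*Corollary 1:* Under the assumptions of Theorem 1 with $\sigma=0$, the single-source rule has the optimal exponent if and only if $W\le\alpha$. For every $f$ satisfying A3), this inequality holds for all $\alpha$ sufficiently close to one.

Part 1) is proved in Appendix I and the corollary in Appendix III. Part 2) rests on two lemmas.

Call a statistic $\Phi(\mathbf A)$ *uninformative at scale* $\delta$ if the following holds: for every randomized map from its exact value to a list of $m$ unit vectors, the fraction of columns located within $\delta$ tends to zero in probability.

*Lemma 1:* Assume A1).

a) Let $n=2$ and $0<\epsilon<1/4$. There are integers $J_\epsilon$ with $2J_\epsilon/m\to1-2\epsilon$ such that
$$\Phi=\Big(p_1,\dots,p_{J_\epsilon},\ \sum_l2\varphi_l\bmod2\pi\Big)$$
is uninformative at scale $m^{-1-\gamma}$ for every $\gamma>0$.

b) Let $n\ge2$, $\Lambda=m^{1/(n-1)}$, and $L=\lfloor\Lambda/(\log m)^{3/2}\rfloor$. Let $\Phi$ record $\sum_lQ(\mathbf a_l)$ for all even polynomials $Q$ of degree at most $L$. Then $\Phi$ is uninformative at every scale $\delta=o(1/\Lambda)$.

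For $n=2$, put $m'=m-\lceil m^{3/4}\rceil$ and call $\mathbf A$ *typical* if it has three properties.

- The empirical distribution functions of all the angles, and of the first $m'$ angles, are within $m^{-1/2}\log m$ of the uniform one.
- The last $m-m'$ columns contain at least $m^{3/4}/5$ disjoint pairs whose lines make an angle of at least $\pi/4$.
- $|w_l-w_j|\ge m^{-3}$ for all $l\ne j$.

Hoeffding's inequality and union bounds show that $\mathbf A$ is typical w.h.p. Let $P_{\mathbf A}$ be the law of one sample given $\mathbf A$, and let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

*Lemma 2:* Under the assumptions of Theorem 1, there is a constant $C$, depending only on $f$ and $\alpha$, with the following property. For fixed $0<\epsilon<1/4$ and all large $m$, any two typical matrices with the same statistic in Lemma 1a) satisfy
$$H^2(P_{\mathbf A},P_{\mathbf A'})\le(B+C\epsilon)^m.$$

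The lemmas are proved in Appendices II and III.

*Proof of Theorem 1, part 2):* Given $\Phi(\mathbf A)$, draw a conditionally independent copy $\mathbf A'$ of $\mathbf A$. Generate data $\mathbf X'$ from $\mathbf A'$. Then $\mathbf X'$ is a randomized function of $\Phi(\mathbf A)$. By Lemma 1, an estimator applied to $\mathbf X'$ locates a vanishing fraction of the columns of $\mathbf A$.

Both matrices are typical w.h.p. In that case, the total variation distance between the conditional laws of $\mathbf X$ and $\mathbf X'$ is at most

$$\sqrt{KH^2(P_{\mathbf A},P_{\mathbf A'})}\le\sqrt{K(B+C\epsilon)^m}.$$

This tends to zero when $\epsilon$ is small enough. The same conclusion therefore holds for the estimator applied to $\mathbf X$. ∎

*Remark 1:* The single-source rule uses neither the source law nor independence between the amplitudes, whereas the lower bound allows the estimator to know both. When $W\le\alpha$, this knowledge has no effect on the exponent.

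## IV. Sample Size for More Sensors

We now allow $\alpha$ to depend on $m$. Let $k=\theta m$ be the mean number of active sources, and let $\Lambda=m^{1/(n-1)}$.

*Theorem 2:* Fix $n\ge2$, assume A1)–A3), and let $k\ge1$. There is a constant $C$ for which the following hold.

1) If $k\le\Lambda/(\log m)^3$ and $K\le m^{-C}\alpha^{-m}$, then for every estimator and every $\delta=o(1/\Lambda)$, the fraction of columns located within $\delta$ tends to zero in probability.

2) If $f$ is Laplacian and $K\ge\exp(C\Lambda\log m)$, then some estimator locates all columns within $e^{-\Lambda}$ w.h.p., whatever the value of $k$.

The proof is in Appendix IV. By (3), in the range of part 1) and without noise, the single-source rule is optimal up to a polynomial factor in $m$.

Suppose instead that $k/(\Lambda\log m)\to\infty$, which is possible when $n\ge3$. Since $\alpha^{-m}\ge e^k$, part 2) then succeeds on data that w.h.p. contain no single-source point. For example, take Laplacian amplitudes, $\alpha=1/2$, and no noise. By Theorem 3 below, two sensors require $2^{m+o(m)}$ samples, while three sensors need only $\exp(O(\sqrt m\log m))$.

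## V. Example: Laplacian Sources

Let $f(z)=\frac12e^{-|z|}$, so that $M(u)=(1-\alpha u^2)/(1-u^2)$. Define

$$h(\zeta)=\left(\frac{1+\sqrt{1+\alpha\zeta}}{1+\sqrt{1+\zeta}}\right)^2.$$

*Theorem 3:* For Laplacian amplitudes,

$$W=\sup_{y>0,\ 0\le\eta<1}\ \frac{h(\xi)^2}{h(-\eta^2)}\cdot\frac{y^2}{(1+\sqrt{1+\xi})^2},\qquad \xi=y(y-\eta).\tag{8}$$

There is a number $\alpha_c\in(0.14,\,0.25]$ such that $W\le\alpha$ if and only if $\alpha\ge\alpha_c$. If $\alpha\ge4/5$, then $W=\alpha^2$.

The proof is in Appendix V. Together with Theorem 1, this gives the following two-sensor thresholds, up to factors $e^{o(m)}$.

| Probability of silence | No noise | Fixed $\sigma>0$ |
|---|---|---|
| $0\le\alpha<\alpha_c$ | $W^{-m}$ | $W^{-m}$ |
| $\alpha_c\le\alpha<4/5$ | $\alpha^{-m}$ | $W^{-m}$ |
| $4/5\le\alpha<1$ | $\alpha^{-m}$ | $\alpha^{-2m}$ |

*Remark 2:* Numerical maximization of (8) suggests $\alpha_c\approx0.142$, and $1/W\approx7.9$ for sources that are never silent. These two approximations are not used in the proofs.

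## VI. Concluding Remarks

For two sensors and the random model A1)–A3), we determined the exponent of the number of samples needed to identify the mixing matrix. Over a wide range of sparsity, no use of the overlapped samples improves on the noise-free exponent of single-source points. Outside that range, and in noise, Algorithm 1 has the optimal exponent.

The results concern the mixing matrix only. They use the assumption that the sources have equal power at the sensor array, and the threshold may change when the powers differ.

Two problems remain open: 1) for $n\ge3$, remove the logarithmic gap in Theorem 2 and find the exact exponent beyond the transition; and 2) find the threshold when the source powers are unequal and unknown.

## Appendix I
## Proof of Theorem 1, Part 1)

By (3), it suffices to analyze Algorithm 1 when $K\ge W^{-m}e^{3\epsilon m}$ for some fixed $\epsilon>0$.

*Choice of parameters.* The function $\lambda$ is continuous, because zeros of $M_\tau$ move continuously and produce uniformly integrable logarithmic singularities. Zeros and poles persist under perturbation, so $d$ is upper semicontinuous. Hence the exponent in (4) exceeds $\log W-\epsilon$ on a nonempty open set.

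Put $\tau_\pm=\tau_1\pm i\tau_2$ and $z=e^{i\varphi}$. The zeros and poles of $M_\tau$ solve
$$\tau_-z+\tau_+/z=2u,$$
where $u$ is a zero or pole of $M$. On a smaller open set, the finitely many relevant solutions are holomorphic functions of $\tau$.

No solution has constant modulus, as one sees by replacing $(\tau_-,\tau_+)$ with $(e^t\tau_-,e^{-t}\tau_+)$. If two solutions have equal moduli on an open set, their ratio is constant. If this ratio is not $\pm1$, the two equations determine both $\tau_-z$ and $\tau_+/z$. Then $\tau_-\tau_+$ would be constant, which is impossible.

We may therefore choose $\tau$ so that $d=d(\tau)>0$ and the nearest zero or pole is unique in the variable $w=z^2$. After reflecting $\tau$ if necessary, this point $w_0$ has modulus $e^{2d}$. Factor out $(1-w/w_0)^\kappa$, where the nonzero integer $\kappa$ is its order. This gives $c_j=-\kappa w_0^{-j}/j+O(r^{-j})$ for some $r>|w_0|$. Consequently, for some $j_0$,

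$$|c_j|\ge e^{-2dj}/(2j),\qquad j\ge j_0.\tag{9}$$

Since $M$ has a zero or pole, $\log M$ is not a polynomial. The coefficient of $w^j$ in $\cos^{2q}\varphi$ is positive for $q\ge j$. Thus each $c_j((t,0))$ is a nonzero power series in $t$. Choose a small real $\tau'=(t,0)$ such that $c_j(\tau')\ne0$ for $1\le j<j_0$ and $\lambda(2\tau')-2\lambda(\tau')\le\epsilon$.

*Power sums.* For typical $\mathbf A$, uniformly in $\psi$, the relative mean-square error of $\hat F(\psi)$ is at most

$$K^{-1}\exp\{m\lambda(2\,\mathrm{Re}\,\tau)-2m\lambda(\tau)+o(m)\}\le e^{-2m(d+\epsilon)+o(m)}.$$

By Chebyshev's inequality, w.h.p. the relative error is at most $e^{-m(d+\epsilon/2)}$ at every grid point. The last exponent in (6) changes by $O(1/m)$ between adjacent grid points. Hence the branches in Step 2 are correct up to one additive constant. The aliasing error is $O(e^{-cm^2})$.

By (9) and $2J\le m+1$,

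$$|\hat p_j-p_j|\le e^{-\epsilon m/3}\tag{10}$$

for $j_0\le j\le J$. At $\tau'$, the relative mean-square error is at most $e^{-2\epsilon m+o(m)}$, since $W\le1$. Thus (10) also holds w.h.p. for $j<j_0$.

*Coefficients.* Bound $\log|1-wz|$ by the continuous function $\log(\rho+|1-wz|)$, use equidistribution, and let $\rho\downarrow0$. This gives $\max_{|z|=1}|E(z)|\le e^{o(m)}$, and hence $\max_j|e_j|\le e^{o(m)}$. Through degree $J$, the series in Step 3 equals
$$E(z)\exp\Big(\sum_{j\le J}(p_j-\hat p_j)z^j/j\Big).$$
Therefore $|\hat e_j-e_j|\le e^{-\epsilon m/3+o(m)}$ for $j\le J$.

The coefficient $e_J$ is a nonzero polynomial in $w_1,\dots,w_m$ with integer coefficients. Jensen's formula, applied to one variable at a time, gives $\mathbb E\log|e_J|\ge0$. Also $\mathbb E\log^+|e_J|=o(m)$, because $|e_J|\le2^m$ always and $|e_J|\le e^{o(m)}$ w.h.p. Markov's inequality now shows that $|e_J|\ge e^{-o(m)}$ w.h.p. Since $|e_{m-J}|=|e_J|$, Step 4 gives every coefficient with error at most $e^{-\epsilon m/4}$.

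*Roots.* Given $w_l$, the variables $\log|w_l-w_j|$, $j\ne l$, are independent, have mean zero, and have exponential tails. Bernstein's inequality shows that w.h.p.
$$\prod_{j\ne l}|w_l-w_j|\ge e^{-m^{2/3}}\quad\text{for every }l.$$
The circles of radius $e^{-\epsilon m/5}$ about the roots $\overline{w_l}$ are disjoint, and $|E|\ge e^{-\epsilon m/5-o(m)}$ on them. By Rouché's theorem, each contains one computed root. ∎

## Appendix II
## Proof of Lemma 1

*A counting principle.* Both statistics are sums over the columns. Let $\Phi_0$ be the contribution of the first $N=\lfloor(1-\epsilon)m\rfloor$ columns, for a fixed $\epsilon\in(0,1)$. Suppose that the following hold.

- On an event of probability $1-o(1)$ that is independent of the other columns, the restricted law of $\Phi_0$ has density at most $\Gamma$.
- W.h.p., $\Phi$ lies in a fixed set $\Omega$ of volume $|\Omega|$.

We claim that $\Phi$ is uninformative at scale $\delta$ if

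$$m\delta^{n-1}\to0,\qquad \log(\Gamma|\Omega|)\le o\Big(m\log\frac1{m\delta^{n-1}}\Big).\tag{11}$$

Fix $\beta>0$, and suppose that at least $\beta m$ columns are located. Since $\Phi$ is symmetric, the set of located indices is uniformly distributed given its size. Except with probability $o(1)$, at least $\beta\epsilon m/2$ of them exceed $N$.

A fixed list locates a uniform column with probability at most $Cm\delta^{n-1}$. On the stated events, the joint law of $\Phi$ and the last $m-N$ columns is at most $\Gamma$ times the product of Lebesgue measure on $\Omega$ and the uniform law. The probability of locating $\beta m$ columns is therefore at most

$$o(1)+\Gamma|\Omega|\,2^m(Cm\delta^{n-1})^{\beta\epsilon m/2},$$

which tends to zero by (11).

*Part a).* Take an odd integer $q\sim(\log m)^2$ and the largest odd integer $b$ with $bq\le(1-2\epsilon)m$. Define $J_\epsilon$ by $D=bq=2J_\epsilon+1$.

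Divide the circle into $b$ equal arcs. By Chernoff's bound, w.h.p. each contains at least $q$ of $w_1,\dots,w_N$. Select the first $q$ indices in each arc. Condition on the arc memberships and on all unselected points. The $D$ selected points are then independent and uniform in their arcs, so their arguments have joint density $(b/2\pi)^D$.

Let $\Delta=\prod_{l<j}|w_l-w_j|$, over the selected points. The map from their arguments to $\Phi_0$ has absolute Jacobian

$$2^{-J_\epsilon}(J_\epsilon!)^2\,\big|\det(w_l^j)_{|j|\le J_\epsilon}\big|=2^{-J_\epsilon}(J_\epsilon!)^2\Delta.$$

By Newton's identities and (7), applied to $D$ points, $\Phi_0$ determines their unordered set. The map thus has multiplicity at most $(q!)^b\le q^D$.

Let $(w'_l)$ be an independent copy of the selected points. Their laws average to the uniform law, so $\sum_{l,j}\mathbb E\log|w_l-w'_j|=0$. Each diagonal term is at most $\log(2\pi/b)$. Hence
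$$\mathbb E\log\Delta\ge(D/2)\log(b/2\pi).$$
Hadamard's inequality gives $\log\Delta\le(D/2)\log D$. The nonnegative difference between the two sides of this last inequality has mean $O(m\log\log m)$. Thus w.h.p.
$$\log\Delta=J_\epsilon\log m-o(m\log m).$$

On this event, the change-of-variables formula bounds the density by
$$\frac{(bq)^D\,2^{J_\epsilon}}{(J_\epsilon!)^2\Delta}\le m^{-J_\epsilon}e^{o(m\log m)}.$$
By Hoeffding's inequality, w.h.p. $|p_j|\le\sqrt m\log m$ for all $1\le j\le J_\epsilon$. We may therefore take $|\Omega|=2\pi(\pi m\log^2m)^{J_\epsilon}$. This gives (11) for $\delta=m^{-1-\gamma}$.

*Part b).* Take $\epsilon=1/2$. Let $\mathbf Y(\mathbf a)\in R^D$ list orthonormal real spherical harmonics of all positive even degrees at most $L$. Then $\Phi$ is equivalent to $\sum_l\mathbf Y(\mathbf a_l)$, and $D\le Cm/(\log m)^{3/2}$.

Generate each of the first $N$ columns as
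$$\mathbf a_l=\mathbf u_l\cos t_l+\mathbf u'_l\sin t_l,$$
where $(\mathbf u_l,\mathbf u'_l)$ is a uniform orthonormal pair and $t_l$ is independent and uniform on $[-m^{-3},m^{-3}]$. Let $\mathbf v_l$ be the derivative of $\mathbf Y(\mathbf a_l)$ at $t_l=0$.

Multiply the harmonics of degree $j$ by $\sqrt{(n-1)/(j(j+n-2))}$. Then $\mathbb E\,\mathbf v_l\mathbf v_l^T=\mathbf I$. By rotation invariance, $\|\mathbf Y\|^2\le D$, and every unit tangential derivative of $\mathbf Y$ has squared norm at most $(n-1)D$.

We use the following case of the matrix Chernoff bound [15]. If $N$ independent vectors in $R^D$ have identity second moment and squared norms at most $U$, then the least eigenvalue of $\sum_l\mathbf v_l\mathbf v_l^T$ is below $N/2$ with probability at most $De^{-N/(8U)}$. Here this probability tends to zero.

Outside that event, select $D$ of the $\mathbf v_l$ with maximal absolute determinant. By Cramer's rule, every $\mathbf v_l$ is a combination of them with coefficients in $[-1,1]$. Their least singular value $s$ therefore satisfies $N/2\le NDs^2$, so $s\ge(2D)^{-1/2}$.

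Condition on all pairs and on the unselected $t_l$. By Bernstein's inequality for trigonometric polynomials, second derivatives of $\mathbf Y$ along great circles have norm at most $L\sqrt{(n-1)D}$. Over the cube of the selected $t_l$, the Jacobian matrix of $\Phi_0$ differs from its value at zero by at most $CLDm^{-3}\le s/2$ in operator norm. The map is thus injective, with absolute Jacobian at least $(s/2)^D$.

It follows that we may take $\Gamma=m^{4D}$. Let $\Omega$ be the centered cube of side $2m\sqrt D$. Then $\log(\Gamma|\Omega|)\le6D\log m=o(m)$, and (11) holds. ∎

## Appendix III
## Proofs of Lemma 2 and Corollary 1

If $\sigma=0$, split $P_{\mathbf A}$ into the part with at most one active source and the remaining *regular* part. The first part has mass at most $(m+1)\alpha^{m-1}$. If $\sigma>0$, regard all of $P_{\mathbf A}$ as regular.

Let $p,p'$ be the densities of the regular parts for $\mathbf A,\mathbf A'$. Since $H^2$ is subadditive over sums of measures, it suffices to bound $\int(\sqrt p-\sqrt{p'})^2$. All estimates below are uniform over typical matrices.

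*Step 1: Restriction to a disk.* For real arguments, $\lambda$ is radial and convex. Write $\lambda_0(r)=\lambda((r,0))$. We claim that

$$r\lambda_0'(r)-\lambda_0(r)\to\infty\quad\text{as }r\uparrow u_0.$$

If $u_0<\infty$, the Laplace transform $g$ is singular at $u_0$, so it has a pole there. Then $\lambda_0$ stays bounded, whereas $\lambda_0'$ diverges because $\int d\varphi/(1-\cos\varphi)$ does.

If $u_0=\infty$, the expression is the average over $\varphi$ of the relative entropy of the source law tilted by $r\cos\varphi$. The tilted laws concentrate at an end of the support, where there is no atom. Their relative entropies diverge, and Fatou's lemma proves the claim.

Fix $r<u_0$ for which the expression exceeds $1+\log(1/B)$. Let $\mathcal D$ be the centered disk of radius $m'\lambda_0'(r)$. Chernoff's bound in $m$ equally spaced directions shows that the complement of $\mathcal D$ has probability at most $B^m$ under either law.

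*Step 2: A lower bound on the density.* For $\mathbf x\in\mathcal D$, choose $\boldsymbol\eta$ with $\|\boldsymbol\eta\|\le r$ and $m'\nabla\lambda(\boldsymbol\eta)=\mathbf x$. We show that

$$p(\mathbf x)\ge\exp\{m\lambda(\boldsymbol\eta)-\boldsymbol\eta^T\mathbf x-o(m)\}.\tag{12}$$

Let $\mathbf y$ be the mixture of the first $m'$ sources. Under the law tilted by $e^{\boldsymbol\eta^T\mathbf y}$, it has variance $O(m)$ and, by typicality, mean $\mathbf x+O(\sqrt m\log m)$. Apply Chebyshev's inequality and undo the tilt. This shows that $\Pr(\|\mathbf y-\mathbf x\|\le m^{2/3})$ is at least the right side of (12).

Take $q=\lceil m^{3/4}/5\rceil$ of the pairs in the definition of typicality. When both sources of a pair are active, they contribute a measure with density at least $c$ on the centered disk of radius $c$. The convolution of these $q$ measures has density at least $c^q(\pi c^2/16)^{q-1}$ at every $\mathbf z$ with $\|\mathbf z\|\le qc/2$. To see this, restrict the $j$th partial sum to within $c/4$ of $j\mathbf z/q$.

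The remaining sources and the noise have a sum of norm at most $m^{2/3}$ with probability at least $1/2$. Since $2m^{2/3}\le qc/2$ for large $m$, (12) follows.

*Step 3: Passage to transforms.* Round $\boldsymbol\eta$ in (12) to a $1/m$-net of the disk of radius $r$. The net has $O(m^2)$ points, and the exponent changes by $O(1)$. Put $G(\tau)=\int e^{\tau^T\mathbf x}(p-p')\,d\mathbf x$. The inequality $(\sqrt p-\sqrt{p'})^2\le(p-p')^2/p$ and Plancherel's theorem give

$$\int_{\mathcal D}(\sqrt p-\sqrt{p'})^2\le e^{o(m)}\max_{\|\boldsymbol\eta\|\le r}e^{-m\lambda(\boldsymbol\eta)}\int_{R^2}|G(\boldsymbol\eta/2+i\mathbf t)|^2\,d\mathbf t.\tag{13}$$

*Step 4: High frequencies.* Put $g_l=g(\mathbf a_l^T(\boldsymbol\eta/2+i\mathbf t))$. By A3) and equidistribution, there is a fixed $T$ such that $m^{-1}\sum_l|g_l|\le\epsilon/2$ for $\|\mathbf t\|\ge T$.

If $\sigma>0$, the arithmetic–geometric mean inequality gives
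$$|G|\le C(\alpha+\epsilon)^me^{-\sigma^2\|\mathbf t\|^2/2}.$$
If $\sigma=0$, every term of a regular transform contains two active sources. That transform is therefore bounded by
$$(\alpha+\epsilon)^{m-2}\sum_{l<j}|g_lg_j|.$$
By A3), $\int|g_lg_j|^2d\mathbf t\le C/|\sin(\varphi_l-\varphi_j)|\le Cm^3$.

In both cases, these frequencies contribute at most $(\alpha+\epsilon)^{2m}e^{o(m)}$ to (13). This is sufficient because $\alpha^2\le W$.

*Step 5: Bounded frequencies.* Fix $\tau_0$ in the compact set $\|\mathrm{Re}\,\tau\|\le r/2$, $\|\mathrm{Im}\,\tau\|\le T$. Put $\chi=2\lambda(\tau_0)-\lambda(2\,\mathrm{Re}\,\tau_0)\le0$.

Near $\tau_0$, majorize $\log|M_\tau|$ by the continuous function $\log(\rho+|M_{\tau_0}|)$ with small $\rho$. By equidistribution, on a neighborhood of $\tau_0$,

$$|F_{\mathbf A}(\tau)|^2e^{-m\lambda(2\mathrm{Re}\,\tau)}\le e^{m(\chi+\epsilon)},\tag{14}$$

and likewise for $\mathbf A'$. If $d(\tau_0)=0$, then $\chi\le\log W$, and (14) already bounds the difference of the transforms.

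If $d(\tau_0)>0$, choose $0<d_0<d(\tau_0)$ with $\chi-2d_0\le\log W+\epsilon$. On a smaller neighborhood, Cauchy's estimate gives $|c_j(\tau)|\le Ce^{-2d_0|j|}$. The two matrices have the same $\prod_lw_l$ and the same $p_j$ for $|j|\le J_\epsilon$. Thus (6) yields
$$F_{\mathbf A'}/F_{\mathbf A}=1+O(me^{-2d_0J_\epsilon}).$$
Since $\chi\le0$,
$$\chi-2d_0(1-2\epsilon)\le(1-2\epsilon)(\log W+\epsilon).$$

Taking a finite cover, we obtain on the whole compact set
$$|F_{\mathbf A}-F_{\mathbf A'}|^2e^{-m\lambda(2\mathrm{Re}\,\tau)}\le\exp\{m[(1-2\epsilon)\log W+3\epsilon]\}.$$

If $\sigma>0$, then $G$ is a bounded multiple of $F_{\mathbf A}-F_{\mathbf A'}$ there. If $\sigma=0$, it differs from $F_{\mathbf A}-F_{\mathbf A'}$ by $O(m\alpha^{m-1})$. Combining Steps 1–5 proves Lemma 2. ∎

*Proof of Corollary 1:* The equivalence follows from Theorem 1 and Section II-A. It remains to show that the exponent in (4) is at most $\log\alpha$ when $\theta$ is small.

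If $u_0<\infty$, put $u_1=u_0/2$. If $u_0=\infty$, note that
$$g(2u)-2g(u)+1=\int(e^{uz}-1)^2f(z)\,dz\to\infty\quad\text{as }|u|\to\infty,\ u\in R.$$
Choose $u_1$ so that the average of this expression at $u=u_1\cos\varphi$ exceeds 2. By convexity of $\lambda_0$, for $\|\mathrm{Re}\,\tau\|\ge u_1$ the exponent is at most
$$2\lambda_0(u_1)-\lambda_0(2u_1)\le-2\theta+O(\theta^2)\le\log\alpha.$$

Now let $\|\mathrm{Re}\,\tau\|\le u_1$. Choose $T$, independently of $\theta$, so that the average of $|g(\tau_1\cos\varphi+\tau_2\sin\varphi)|$ is at most $1/3$ when $\|\mathrm{Im}\,\tau\|\ge T$. There the exponent is at most $2\log(\alpha+\theta/3)\le\log\alpha$, provided $\theta\le3/4$.

Finally, fix $u_2\in(u_1,u_0)$. For small $\theta$, the function $M$ has no zeros or poles in $|\mathrm{Re}\,u|\le u_2$. On the remaining compact set of $\tau$, we therefore have $d(\tau)\ge c$, with $c$ independent of $\theta$. By (5), the exponent is at most $-2c\le\log\alpha$. ∎

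## Appendix IV
## Proof of Theorem 2

*Part 1).* Adding noise cannot increase total variation distance, so let $\sigma=0$. W.h.p., the matrix $\mathbf A$ has two properties.

First, for all unit vectors $\boldsymbol\omega$ and all $b>0$,

$$\#\{l:|\mathbf a_l^T\boldsymbol\omega|\le b\}\le C(mb+\log m).\tag{15}$$

This follows from Chernoff's bound on a $1/m$-net of directions and dyadic values of $b$.

Second, any $n$ columns have determinant of modulus at least $m^{-C}$. Indeed, this modulus is a product of at most $n$ distances to subspaces, and each distance is below $b$ with probability $O(b)$.

Let $\mathbf A,\mathbf A'$ have these properties and the same statistic in Lemma 1b). By the argument for Theorem 1, part 2), it is enough to prove

$$\|P_{\mathbf A}-P_{\mathbf A'}\|_{TV}\le m^C\alpha^m.\tag{16}$$

Put $\rho=\theta/\alpha$, $r=\|\mathbf t\|$, and $g_l=g(i\mathbf a_l^T\mathbf t)$. Then $F_{\mathbf A}(i\mathbf t)=\alpha^m\prod_l(1+\rho g_l)$. Summing (15) over dyadic values of $b$ gives
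$$\sum_l|g_l|\le C\Big(1+\frac m{1+r}\Big)\log m.$$
Since $\theta\log m\to0$,

$$\prod_l(1+\rho|g_l|)\le C\exp\Big(\frac{Ck\log m}{1+r}\Big).\tag{17}$$

For large $m$, the even function $y\mapsto\log(1+\rho g(iry))$ is analytic and bounded by one in $|\mathrm{Im}\,y|\le c/(1+r)$. Truncating its Chebyshev series gives an even polynomial of degree at most $L$ that approximates it on $[-1,1]$ within $C(1+r)e^{-cL/(1+r)}$. The sums of this polynomial at $y=\mathbf a_l^T\mathbf t/r$ agree for the two matrices. Hence, for $r\le m$,

$$|F_{\mathbf A}(i\mathbf t)-F_{\mathbf A'}(i\mathbf t)|\le Cm^2\alpha^m\exp\Big(\frac{Ck\log m-cL}{1+r}\Big)\le Cm^2\alpha^m,$$

because $k\log m=o(L)$.

Remove from both laws the part with fewer than $n$ active sources. Its mass is at most $m^C\alpha^m$. For $r>m$, (17) bounds the transform of each remaining part by
$$C\alpha^m\sum_{|I|=n}\prod_{l\in I}|g_l|.$$
By A3) and the determinant bound, this has $L^2$ norm at most $m^C\alpha^m$.

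Plancherel's theorem now bounds the $L^2$ distance between the remaining densities by $m^C\alpha^m$. The Cauchy–Schwarz inequality gives a bound of the same form in $L^1$ on the ball of radius $m^2$. Outside that ball, either law has mass at most $C^me^{-cm^2}\le\alpha^m$. This proves (16).

*Part 2).* After rescaling, $f(z)=\frac12e^{-|z|}$. In this part, let $L$ be the least integer with $\binom{L+n-1}{n-1}\ge m$. Then $\Lambda-1\le L\le C\Lambda$. Since
$$\log M(u)=\sum_{j\ge1}(1-\alpha^j)u^{2j}/j,$$
the cumulant tensor of $\mathbf x$ of order $2L+2$ is a known multiple, at least $1/m$, of $\sum_l\mathbf a_l^{\otimes(2L+2)}$. Gaussian noise does not affect it.

There are polynomially many moments of order at most $2L+2$. Their sample averages have variances at most $m^{CL}/K$. Near the true moments, the moment–cumulant formula has Lipschitz constant at most $m^{CL}$. Thus, for any fixed $C_1$, taking $K\ge\exp(C\Lambda\log m)$ with $C$ large enough estimates every entry of $\sum_l\mathbf a_l^{\otimes(2L+2)}$ within $m^{-C_1L}$ w.h.p.

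Output any unit vectors $\mathbf b_1,\dots,\mathbf b_m$ consistent with these estimates. By polarization, every homogeneous polynomial $U$ of degree $2L+2$ that is bounded by one on the sphere satisfies

$$\Big|\sum_jU(\mathbf b_j)-\sum_lU(\mathbf a_l)\Big|\le\varepsilon_m:=2(en)^{2L+2}m^{-C_1L}.\tag{18}$$

For each $l$, dimension counting gives a homogeneous polynomial $Q_l$ of degree $L$ that vanishes at the other $m-1$ columns. Choose it independently of $\mathbf a_l$, and normalize it to have maximum modulus one on the sphere.

On a great circle through a maximizing point, $|Q_l|$ is the modulus of a polynomial of degree at most $L$ in $e^{2i\psi}$, where $\psi$ is the angle from that point. For $\mathbf a_l$, this angle has a bounded density and is independent of the great circle. Except with probability $O(Lm^{-3})$, the point $e^{2i\psi}$ is at distance at least $m^{-3}$ from every root. Comparing each linear factor with its value at $\psi=0$, we obtain w.h.p.
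$$|Q_l(\mathbf a_l)|\ge(3m^3)^{-L}\quad\text{for all }l.$$

Apply (18) to $Q_l(\mathbf b)^2\|\mathbf b\|^2$ and to $Q_l(\mathbf b)^2(\|\mathbf b\|^2-(\mathbf a_l^T\mathbf b)^2)$. This gives
$$\sum_jQ_l(\mathbf b_j)^2\ge(3m^3)^{-2L}-\varepsilon_m,\qquad \sum_jQ_l(\mathbf b_j)^2\sin^2\angle(\mathbf a_l,\mathbf b_j)\le\varepsilon_m.$$
For large $C_1$, some $\mathbf b_j$ therefore locates $\mathbf a_l$ within $e^{-\Lambda}$. ∎

## Appendix V
## Proof of Theorem 3

*The formula.* Put $\zeta=-\tau_+\tau_-$, $R=\sqrt{1+\zeta}$, and $q_\pm=\tau_\pm^2/(1+R)^2$, using principal square roots. Direct expansion gives
$$1-(\tau_1\cos\varphi+\tau_2\sin\varphi)^2=\frac{(1+R)^2}4(1-q_-w)(1-q_+/w).$$
The left side has no real zeros when $\|\mathrm{Re}\,\tau\|<1$. By continuity from $\tau=0$, we have $|q_\pm|<1$.

The numerator of $M_\tau$ has the same factorization at $\sqrt\alpha\,\tau$. Its values of $|q_\pm|$ are no larger. Indeed, $|s+\sqrt{s^2+\zeta}|$ increases for $s\ge1$, since its logarithmic derivative is $\mathrm{Re}\,(s^2+\zeta)^{-1/2}>0$. Hence
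$$\lambda(\tau)=\log|h(\zeta)|,\qquad e^{-2d(\tau)}=\frac{y^2}{|1+R|^2},\qquad y=\max(|\tau_+|,|\tau_-|).$$

Let $\eta=\|2\,\mathrm{Re}\,\tau\|=|\tau_-+\overline{\tau_+}|$. Then $\mathrm{Re}\,\zeta\ge y(y-\eta)=\xi$, so $|1+R|\ge1+\sqrt{1+\xi}$. Differentiation in $\alpha$ shows that

$$\log h(\zeta)=\int_\alpha^1\big[(1+s\zeta)^{-1/2}-1\big]\frac{ds}s.\tag{19}$$

It follows that $|h(\zeta)|\le h(\xi)$. This proves "$\le$" in (8). The choice $\tau_-=y$, $\tau_+=\eta-y$ proves "$\ge$".

*A single transition.* Denote the expression under the supremum in (8) by $Z$. By (19),
$$\frac{\partial\log Z}{\partial\log\alpha}=1-2(1+\alpha\xi)^{-1/2}+(1-\alpha\eta^2)^{-1/2}.$$
This is nondecreasing in $\alpha$, because $\xi\ge-\eta^2/4$. Thus $\log(W/\alpha)$ is convex in $\log\alpha$. It is nonpositive at $\alpha=1$, so the set where $W\le\alpha$ is an interval $[\alpha_c,1]$.

At $\alpha=0.14$, $y=1.3$, $\eta=0.72$, direct evaluation gives $Z>0.141$. Hence $\alpha_c>0.14$.

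For the remaining bounds, redefine $R=\sqrt{1+\xi}$. If $y\le1$, then $R\ge y$, and (5) gives $Z\le y^2/(1+y)^2\le1/4$. We may therefore assume $y>1$, so that $R>1$.

*The case $\alpha=1/4$.* From $y^2=\xi+y\eta\le\xi+y^2/4+\eta^2$, we get $y^2\le\frac43(\xi+\eta^2)$. By (19), $h(-\eta^2)\ge1+3\eta^2/8$. Put
$$R'=\tfrac12\sqrt{3+R^2},\qquad U=\frac{(1+R)^3}{(1+R')^2}.$$
To obtain $Z\le1/4$, it suffices to show
$$\tfrac{16}3(\xi+\eta^2)\le U^2(1+3\eta^2/8).$$
Both sides are linear in $\eta^2\in[0,1]$, so it is enough that $U^2\ge4R^2$ and $U^2\ge\frac{16}3(R^2-1)$.

The first inequality follows from $(1+R')^2\le(7+R^2)/2$ and
$$(1+R)^3-R(7+R^2)=(3R-1)(R-1)\ge0.$$
It implies the second when $R\le2$. For $R\ge2$, use $(1+R')^2\le3(11+R^2)/8$ and
$$8(1+R)^3-7R(11+R^2)=R^3+24R^2-53R+8>0.$$
These give $U\ge7R/3$, which suffices. Thus $\alpha_c\le1/4$.

*The case $\alpha\ge4/5$.* By (19) and $1+s\xi\ge sR^2$,
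$$h(\xi)/\alpha\le\exp\{2(\alpha^{-1/2}-1)/R\}\le e^{1/(4R)}.$$
Also $y\le R+\frac12$, so $y/(1+R)\le e^{-1/(4R)}$. Since $h(-\eta^2)\ge1$, we obtain $Z\le\alpha^2$. The reverse bound $W\ge\alpha^2$ was shown in Section II. ∎
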